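\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}

\title[Complexity of Hankel type word limits]{Computational complexity of the word limits of a class of Hankel type random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, method of moments, Catalan word, \#P-hardness}
\subjclass[2020]{Primary 60B20, 68Q17; secondary 15B52, 52B20.}

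\begin{document}

\begin{abstract}
Basak, Bose and Mukherjee introduced a class of random matrices, indexed by $\theta>0$, which contains the Hankel and the Reverse Circulant matrices. They evaluated its word limits when $\theta$ is an integer or the word is Catalan. We show that for every non-integer $\theta$, computing word limits to high precision is \#P-hard, even for words obtained by interleaving two Catalan words. (For transcendental $\theta$, algorithms may read the digits of $\theta$.) We also classify the problem as polynomial time or \#P-hard for every $\theta$ and every class of words defined by a minor-closed class of graphs.
\end{abstract}
\maketitle

\section{Introduction}
Let $\{x_i\}$ be i.i.d.\ random variables with mean zero and variance one, and let $L$ be a symmetric integer valued \emph{link function}. Together they define the $n\times n$ \emph{patterned matrix}
\[
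A_n=n^{-1/2}((x_{L(i,j)})).
\]
When the uniform distribution on its eigenvalues has a non-random almost sure weak limit, this limit is called the limiting spectral distribution (LSD). For the usual patterns, the $2k$-th moment of the LSD is a sum of \emph{word limits} $p(w)$, one for each word $w$ in which $k$ letters occur twice each \cite{BS,BDJ}. The same numbers govern the joint limit of independent copies of $A_n$ \cite{BHS}.

For the Wigner, Symmetric Circulant and Reverse Circulant matrices, each word limit is $0$ or $1$ according to a simple rule. The three rules lead to free, classical and half independence. For the Hankel and Toeplitz matrices the word limits are volumes of polytopes. Bose, Hazra and Saha \cite{BHS} showed that none of the three notions applies to these matrices, and suggested that no simple notion does. The Hankel limit has recently been expressed through circulant type variables \cite{BV}, but a general rule for the volumes has not been found.

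Basak, Bose and Mukherjee \cite{BBM} placed both kinds of behavior in one family. They studied the matrices $A_n^\theta$ with link function
\begin{equation}
L_\theta(i,j)=i+j \pmod{\lfloor n/\theta\rfloor},\qquad \theta\in(0,\infty).
\end{equation}
These are Hankel for $\theta\le 1/2$ and Reverse Circulant for $\theta=1$. They proved that the word limits $p_\theta(w)$ exist and are continuous in $\theta$, and remarked on the difficulty of evaluating them. They succeeded in two cases: by a closed formula when $\theta$ is an integer, and by a recursion when $w$ is a Catalan word.

Our purpose is to find how far these two evaluations can be extended. We prove that for \emph{every} non-integer $\theta$ it is \#P-hard to compute $p_\theta(w)$, even when $w$ is an interleaving of two Catalan words and a relative error $2^{-k^\varepsilon}$ is allowed (Theorem \ref{thm:hard}; the model of computation is given in Section \ref{sec:main}). Thus, under standard complexity assumptions, the integers are the only indices at which all word limits can be evaluated efficiently. The same lower bound holds for joint moments of independent copies, including those of the classical Hankel and Toeplitz matrices. This gives a precise form to the suggestion in \cite{BHS}.

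In the other direction, the Catalan case extends to all words whose graph has bounded treewidth (Theorem \ref{thm:easy}). For classes of words defined by minor-closed classes of graphs, the two results leave no gap (Theorem \ref{thm:dich}).

We know of no earlier complexity lower bound for word limits. The closest results concern volumes of other polytopes. Computing the volume is \#P-hard for general polytopes \cite{DF} and for order polytopes \cite{BW}, even for restricted posets \cite{DP}. These results do not apply directly here. For Hankel words the polytopes have no adjustable coefficients, and for $\theta>1/2$ one sees only a sum of many volumes, which becomes trivial at each integer.

Our reduction uses the corner at the origin of the autocorrelation of an arc. This corner is present exactly when $\theta$ is not an integer. Long words magnify it and produce an integral of Cauchy kernels that does not depend on $\theta$. We then continue the moments of the density proportional to $(1+x^2)^{-r}$, as rational functions of $r$, to $r=1$. There they become the moments of a variable with the two values $\pm\sqrt{-1}$, and a counting problem shown to be hard by Guo and Williams \cite{GW} appears. Reduction by interpolation goes back to Valiant \cite{V}. We also use the encoding of tree-rooted plane maps by words \cite{M,B}, and the planar duality between flows and functions on faces, which was applied to flow polytopes in \cite{MMS}.

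Section \ref{sec:main} contains the definitions and the main statements. In Section \ref{sec:limits} we derive two integral formulas for word limits and prove Theorem \ref{thm:easy}. Section \ref{sec:hard} contains the proof of Theorem \ref{thm:hard}, two corollaries and an example.

\section{Preliminaries and Main Results}\label{sec:main}
We follow the terminology of \cite{BS,BBM}. A word $w=w[1]\cdots w[2k]$ is \emph{pair-matched} if each of its letters occurs twice. Positions are read modulo $2k$. Put $m=\lfloor n/\theta\rfloor$, and let $\Pi_\theta^*(w)$ be the set of maps $\pi:\Z_{2k}\to\{1,\dots,n\}$ such that
\begin{equation}\label{eq:match}
\pi(i-1)+\pi(i)\equiv\pi(j-1)+\pi(j)\pmod m\quad\text{whenever } w[i]=w[j].
\end{equation}
The word limit is
\[
p_\theta(w)=\lim_{n\to\infty}n^{-k-1}\#\Pi^*_\theta(w).
\]
It vanishes unless $w$ is \emph{symmetric}, which means that every letter occupies one odd and one even position \cite[Section 3]{BBM}. So we consider only symmetric words.

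Two letters \emph{cross} if their occurrences alternate, as in $abab$. A pair-matched word with no crossing is \emph{Catalan}. We call a word \emph{bi-Catalan} if its letters can be divided into two classes with no crossing inside either class. For instance, the symmetric word $abcdbadc$ is bi-Catalan, since it interleaves $abba$ and $cddc$.

The \emph{graph} $G_w$ has the letters as vertices, and for each $i\in\Z_{2k}$ an edge, labeled $i$, directed from $w[i]$ to $w[i+1]$. Graphs may have loops and parallel edges. These, and the directions, are ignored when we speak of minors and treewidth. One obtains $G_w$ from a $2k$-cycle by joining equal letters with chords and contracting the chords. For a Catalan word the chords can be drawn disjointly inside the cycle, so $G_w$ is outerplanar and has treewidth at most two. For a bi-Catalan word one class can be drawn inside and the other outside, so $G_w$ is planar.

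Throughout, $\theta$ is fixed and is not part of the input. An algorithm may read the first $\ell$ binary digits of $\theta$ at cost $\ell$. For algebraic $\theta$ these digits can be computed in polynomial time, so this is the ordinary model. A task is \emph{\#P-hard} if every function in \#P can be computed in polynomial time from any oracle that performs the task.

\begin{theorem}\label{thm:hard}
Fix a non-integer $\theta>0$ and $\varepsilon>0$. The following task is \#P-hard: given a symmetric bi-Catalan word $w$ of length $2k$, find a rational number $\hat p$ with
\[
|\hat p-p_\theta(w)|\le 2^{-k^{\varepsilon}}p_\theta(w).
\]
\end{theorem}

By \emph{evaluating} $p_\theta$ on a class of symmetric words we mean the following task. Given a word $w$ of the class and an integer $\ell$ in unary, find $p_\theta(w)$ with relative error at most $2^{-\ell}$.

\begin{theorem}\label{thm:easy}
Fix $\theta>0$ and $\tau\ge1$. On the symmetric words whose graph has treewidth at most $\tau$, one can evaluate $p_\theta$ in polynomial time. If $\theta$ is rational, the exact value can be found in polynomial time.
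\end{theorem}

This covers the Catalan words, and all symmetric words that become Catalan after a bounded number of letters are erased. Combining the two theorems gives a classification.

\begin{theorem}\label{thm:dich}
Fix $\theta>0$ and a minor-closed class $\mathcal G$ of graphs. Consider the task of evaluating $p_\theta$ on the symmetric words with $G_w\in\mathcal G$.

\noindent (i) If $\theta$ is an integer, or if $\mathcal G$ omits some planar graph, the task can be performed in polynomial time.

\noindent (ii) In all other cases it is \#P-hard.
\end{theorem}

Indeed, for integer $\theta$ every symmetric word has $p_\theta(w)=\theta^{k-1}$ \cite[proof of Theorem 2.3]{BBM}. A minor-closed class that omits a planar graph has bounded treewidth, by the theorem of Robertson and Seymour \cite{RS}. So Theorem \ref{thm:easy} gives the rest of (i). Part (ii) follows from Theorem \ref{thm:hard}, because bi-Catalan words have planar graphs.

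\begin{remark}
High precision is needed for a lower bound that covers all non-integer $\theta$. For $\theta\le1/2$, $p_\theta(w)$ is the volume of one convex polytope. The algorithm of \cite{DFK} then attains relative error $k^{-C}$, for any fixed $C$, in randomized polynomial time. We do not know whether this is possible for all $\theta$.
\end{remark}

\begin{remark}
Our results concern individual word limits and joint moments of independent copies. We make no claim about the complexity of the sum $\sum_w p_\theta(w)$, whose only input is $k$.
\end{remark}

\section{Word limits}\label{sec:limits}
Let $\T=\R/\Z$, and let $|s|$ denote the distance from $s\in\T$ to $0$. Integrals over tori are with respect to Haar probability measure. Write $q=\lfloor\theta\rfloor$ and $\alpha=\theta-q$, and define the even function
\[
d_\theta(x)=\#\{j\in\Z:|x+j|<\theta/2\},\qquad x\in\T.
\]
Almost everywhere $d_\theta=q+\I_I$, where $I$ is an arc of length $\alpha$. For $r\ge 1$ put
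\begin{align*}
W_r(y_1,\dots,y_r)&=\int_\T\prod_{j=1}^r d_\theta(x-y_j)\,dx,\\
\mu_r&=W_r(0,\dots,0)=(1-\alpha)q^r+\alpha(q+1)^r.
\end{align*}

A \emph{flow} on $G_w$ with values in an abelian group $\mathbb A$ is a vector $\xi\in\mathbb A^{2k}$ whose inflow equals its outflow at each vertex. Denote the group of flows by $\mathcal F_w(\mathbb A)$. The values on the $k+1$ edges outside a spanning tree identify this group with $\mathbb A^{k+1}$. Each $\xi_i$ is a linear form in these values with coefficients $0,\pm1$. The form is not zero, since every edge of $G_w$ lies on a cycle.

\begin{lemma}\label{lem:flow}
For every $\theta>0$ and every symmetric word $w$ of length $2k$,
\[
p_\theta(w)=\theta^{-k-1}\int_{\mathcal F_w(\T)}\prod_{i=1}^{2k}d_\theta(\xi_i)\,d\xi .
\]
\end{lemma}
\begin{proof}
Put $\xi_i=(-1)^i\pi(i)$. Matched positions $i\ne j$ have opposite parity, so \eqref{eq:match} becomes $\xi_i+\xi_j\equiv\xi_{i-1}+\xi_{j-1}$. This says that $\xi$ is a flow modulo $m$.

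Apart from $O(1)$ residues $a$, the number of elements of $\{1,\dots,n\}$ congruent to $a$ is $d_\theta(a/m-\theta/2)$, and this number is always bounded. Only $O(m^k)$ flows involve an exceptional residue. Convergence of Riemann sums therefore gives
\begin{equation}\label{eq:riemann}
m^{-k-1}\#\Pi_\theta^*(w)\longrightarrow\int_{\mathcal F_w(\T)}\prod_i d_\theta\big((-1)^i\xi_i-\theta/2\big)\,d\xi .
\end{equation}
The vector $((-1)^i\theta/2)_i$ is itself a flow. Translate $\xi$ by it, and use that $d_\theta$ is even and $m/n\to1/\theta$.
\end{proof}

We next recall how a plane graph produces a word \cite{M,B}. Let $\Gamma$ be a connected plane graph with $k\ge1$ edges, and let $T$ be a spanning tree. Travel once around the boundary of a thin neighborhood of $T$. Record an edge of $T$ each time the tour runs alongside it, and any other edge each time the tour cuts through it. This gives a pair-matched word $w(\Gamma,T)$. Between successive letters the tour passes through a \emph{corner}, that is, a sector between consecutive half-edges at a vertex. Each corner $c$ is visited once. It belongs to a vertex $v(c)$ and a face $f(c)$.

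\begin{lemma}\label{lem:plane}
Let $w=w(\Gamma,T)$, and let $V$ and $F$ be the sets of vertices and faces of $\Gamma$.

\noindent (i) The word $w$ is bi-Catalan. It is symmetric if the edges outside $T$ come in parallel pairs and the ends of each such edge are at even distance in $T$.

\noindent (ii) If $w$ is symmetric, then
\begin{equation}\label{eq:plane}
p_\theta(w)=\theta^{-k-1}\int_{\T^F}\prod_{v\in V}W_{\deg v}(y^v)\,dy,
\qquad y^v:=(y_{f(c)})_{c:\,v(c)=v}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Between the two occurrences of $e\in T$, the tour goes around one component of $T-e$. So the letters crossing $e$ are the edges outside $T$ that join the two components. The edges outside $T$ are disjoint chords of the disc that remains when the neighborhood of $T$ is removed from the sphere. Hence they do not cross each other, and $w$ is bi-Catalan. It also follows that an edge outside $T$ crosses exactly the edges on the tree path between its ends. Under the stated conditions every letter thus crosses an even number of letters. Its two positions then have opposite parity.

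(ii) Take $x\in\T^V$ and $y\in\T^F$. The edges of $G_w$ correspond to the corners, and we set $\xi_c=x_{v(c)}-y_{f(c)}$. Consider an edge of $\Gamma$ with ends $v,v'$ and sides $f,f'$. With suitable names, the tour arrives at this letter from the corners $(v,f)$ and $(v',f')$, and leaves it through $(v',f)$ and $(v,f')$. This holds whether or not the edge is in $T$. Hence $\xi$ is a flow.

Successive corners share a vertex or a face. So the kernel of the homomorphism $(x,y)\mapsto\xi$ consists of the constant vectors. By Euler's formula the image has dimension $|V|+|F|-1=k+1$. The map is therefore onto $\mathcal F_w(\T)\cong\T^{k+1}$ and preserves Haar measure. Now apply Lemma \ref{lem:flow} and integrate over $x$.
\end{proof}

\begin{remark}
Every Catalan word is $w(T,T)$ for a plane tree $T$. There is then only one face, and \eqref{eq:plane} gives $p_\theta(w)=\theta^{-k-1}\prod_v\mu_{\deg v}$. This is a closed form for the limits computed recursively in \cite[Theorem 4.1]{BBM}.
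\end{remark}

The next proof combines standard tools. We use Ehrhart's theorem: for a polytope $P$ with integer vertices, the number of integer points of $NP$ is a polynomial in $N\ge1$ of degree $\dim P$ \cite{BR}. We also use that incidence matrices of directed graphs are totally unimodular, and that a polytope defined by such a matrix and integer bounds has integer vertices \cite[Chapter 19]{S}.

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Let $U$ be the incidence matrix of $G_w$, with column $i$ multiplied by $(-1)^i$. It is totally unimodular and has rank $k-1$. For $\gamma\in\Z^k$ and $0<\vartheta\le\theta+2$ put
\[
P_\gamma(\vartheta)=\{x\in[0,\vartheta]^{2k}:Ux=\gamma\}.
\]
Only finitely many $\gamma$ give nonempty sets. The integrand in \eqref{eq:riemann} counts the points $x\in(0,\theta)^{2k}$ with $(-1)^ix_i\equiv\xi_i$ modulo one for all $i$. Using this with $\vartheta$ in place of $\theta$, we get
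\begin{equation}\label{eq:Z}
Z(\vartheta):=\vartheta^{k+1}p_\vartheta(w)=\sum_\gamma\vol P_\gamma(\vartheta),
\end{equation}
where volume is measured in the $k+1$ coordinates outside a spanning tree.

\medskip\noindent\textbf{Step I: small denominators.}
Let $\vartheta=a/b$. Let $E(N)$ count the $\pi\in\{0,\dots,aN\}^{2k}$ that satisfy \eqref{eq:match} with $m=bN$. These are the integer points of the $N$-th dilates of the polytopes $bP_\gamma(a/b)$, which have integer vertices. So $E$ is a polynomial of degree at most $k+1$. Only $O(N^k)$ of the points have a zero coordinate. Hence the coefficient of $N^{k+1}$ is $a^{k+1}p_\vartheta(w)$.

To compute $E(N)$, assign to each letter the four values that occur in its congruence. There are at most $(aN+1)^4$ admissible assignments per letter, and they must agree along the edges of $G_w$. A tree decomposition of width at most $\tau$ can be found in polynomial time \cite{Bod}. Dynamic programming on it counts the consistent assignments in time $k^{O(1)}(aN+1)^{O(\tau)}$. Interpolating from $N=1,\dots,k+2$, we obtain $Z(a/b)$ in time polynomial in $k$, $a$ and $b$.

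\medskip\noindent\textbf{Step II: arbitrary denominators.}
Each vertex of $P_\gamma(\vartheta)$ is obtained by setting the coordinates outside some spanning tree to $0$ or $\vartheta$ and solving $Ux=\gamma$. Every coordinate of such a solution has the form $i+j\vartheta$, with integers $i,j$ and $|j|\le k+1$.

Let $\vartheta$ vary in an open interval between consecutive fractions of denominator at most $k+2$. Then no comparison of such a coordinate with $0$ or $\vartheta$ changes. So the face lattice of each $P_\gamma(\vartheta)$ is constant, and its vertices are affine in $\vartheta$. Barycentric subdivision and \eqref{eq:Z} show that $Z$ is a polynomial of degree at most $k+1$ on the interval. The interval has length at least $(k+2)^{-2}$, so it contains $k+2$ multiples of $(k+3)^{-3}$. Step I at these points determines the polynomial.

Since $\int|d_\vartheta-d_{\vartheta'}|=|\vartheta-\vartheta'|$, Lemma \ref{lem:flow} gives
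\begin{equation}\label{eq:lip}
|Z(\vartheta)-Z(\vartheta')|\le 2k(\theta+3)^{2k}|\vartheta-\vartheta'|.
\end{equation}
In particular the polynomial also gives $Z$ at the positive endpoints of the interval. Thus for every rational $\vartheta\in(0,\theta+1]$ we can compute $Z(\vartheta)$ exactly, in time polynomial in $k$ and the bit length of $\vartheta$.

Finally, $P_0(\theta)$ contains every solution of $Ux=0$ whose free coordinates are within $\theta/(2k+2)$ of $\theta/2$. So $Z(\theta)\ge(\theta/(k+1))^{k+1}$. By \eqref{eq:lip}, truncating $\theta$ after $\ell+O(k\log(2k))$ digits gives the required relative error.
\end{proof}

\section{The lower bound}\label{sec:hard}
In this section $\theta$ is not an integer, so that
\[
\delta:=\min(\alpha,1-\alpha)\in(0,1/2].
\]
The letter $K$ denotes constants that depend only on $\theta$ and may increase from line to line. We first describe the functions $W_r$ near the origin, together with
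\[
\Psi(s):=\int_\T W_3(0,s,z)^2\,dz .
\]
Each $W_r$ is symmetric and invariant under a common translation of its arguments. By H\"older's inequality, $0\le W_r\le\mu_r$.

\begin{lemma}\label{lem:local}
(i) For all $s\in\T$, $W_2(0,s)=\mu_2-\min(|s|,\delta)$.

\noindent (ii) If $y\in\R^r$ and $\diam y:=\max_j y_j-\min_j y_j\le\delta$, then $W_r(y)=\mu_r(1-\lambda_r(y))$. Here $\lambda_r$ is continuous on $\R^r$, positively homogeneous of degree one, and satisfies $0\le\lambda_r(y)\le\alpha^{-1}\diam y$.

\noindent (iii) There are $s_0>0$ and a polynomial $\psi$ with $\psi(0)=1$ such that $\Psi(s)=\Psi(0)\psi(|s|)$ for $|s|\le s_0$. The number $\Psi(0)$ is positive, and is a polynomial in $q,\alpha,\delta$ with rational coefficients.
\end{lemma}
\begin{proof}
The arcs $I$ and $I+s$ intersect in length $\alpha-\min(|s|,\delta)$. This gives (i).

If $\diam y\le\delta$ and $J\subset\{1,\dots,r\}$ is nonempty, the arcs $I+y_j$, $j\in J$, intersect in length $\alpha-\diam (y_j)_{j\in J}$. Expanding the product in $W_r$, with $0^0=1$, we get
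\[
W_r(y)=\mu_r-\sum_{J\neq\emptyset}q^{r-|J|}\diam (y_j)_{j\in J}.
\]
The coefficients add up to $(q+1)^r-q^r\le\mu_r/\alpha$. This gives (ii).

The same expansion writes $W_3(0,s,z)$, for $(s,z)\in[0,1]^2$, as a finite linear combination of lengths of intersections of intervals whose endpoints are affine in $(s,z)$. So this function is continuous, and affine on each of finitely many polygons covering the square. Hence $\Psi$ is continuous and piecewise polynomial with finitely many pieces. It is also even. Finally, $d_\theta^2=q^2+(2q+1)\I_I$ gives
\[
W_3(0,0,z)=\mu_3-(2q+1)\min(|z|,\delta),
\]
and the statements about $\Psi(0)$ follow.
\end{proof}

Twice we shall need a limit to exponential precision, although the convergence to it is only polynomially fast. The following form of Richardson extrapolation provides this.

\begin{lemma}\label{lem:extra}
Let $\Phi$ be analytic in a neighborhood of the disc $|u|\le\rho$, with $|\Phi|\le B$ on the disc. Let $t_0\ge3/\rho$, and suppose that $|a_j-\Phi(1/(jt_0))|\le B\,12^{-N}$ for $j=1,\dots,N$. Then
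\[
\Big|\Phi(0)-\sum_{j=1}^N\omega_ja_j\Big|\le 2B\,2^{-N},\qquad\text{where }\omega_j=\frac{(-1)^{N-j}j^N}{j!\,(N-j)!}.
\]
\end{lemma}
\begin{proof}
Put $u_j=1/(jt_0)$. Since $\omega_j=\prod_{i\ne j}u_i/(u_i-u_j)$, the residue theorem gives
\[
\Phi(0)-\sum_j\omega_j\Phi(u_j)=\frac1{2\pi \mathrm i}\oint_{|u|=\rho}\frac{\Phi(u)}{u}\prod_{j=1}^N\frac{u_j}{u_j-u}\,du .
\]
Each factor in the product has modulus at most $1/2$, so the right side is at most $B2^{-N}$ in modulus. Also $\sum_j|\omega_j|\le(2N)^N/N!\le6^N$, so the errors in the $a_j$ contribute at most $B2^{-N}$.
\end{proof}

We now introduce an intermediate problem that does not involve $\theta$. A \emph{weighted graph} is a connected loopless plane graph $H$ with at least one edge and with positive integer weights $c_e$ on the edges. Its \emph{size} is $\nu=\sum_ec_e$. Orient the edges arbitrarily, and let $g$ be the number of bounded faces.

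We regard a point $z$ of $\R^g$ or $\T^g$ as a function on the faces that vanishes on the outer face. Let $z_e$ be its value to the left of $e$ minus its value to the right. Define
\begin{equation}
\|z\|=\sum_ec_e|z_e|,\qquad \Lambda(H)=\int_{\R^g}e^{-\|z\|}\,dz .
\end{equation}
If $S$ is a spanning tree of $H$, the $g$ edges outside $S$ form a spanning tree of the dual graph. Hence $z\mapsto(z_e)_{e\notin S}$ is a measure preserving change of coordinates, and $|z_f-z_{f'}|\le\|z\|$ for any two faces $f,f'$. Integrating over the cube $|z_f|\le1/(2\nu)$ and using $g\le\nu$, we see that
\begin{equation}\label{eq:lower}
\Lambda(H)\ge e^{-1}\nu^{-\nu}.
\end{equation}

\begin{prop}\label{prop:one}
With an oracle for the task in Theorem \ref{thm:hard}, one can compute $\Lambda(H)$ with relative error $2^{-\ell}$ in time polynomial in $\nu$ and $\ell$.
\end{prop}
\begin{proof}
\textbf{Step I: the words.}
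Fix a spanning tree $S$ of $H$, and let $t$ be a positive even integer. Replace each $e\in S$ by a path of length $tc_e+2$. Replace each $e\notin S$ by a path of length $tc_e+3$, and double the second edge of this path so as to create a face with two sides. Call the resulting plane graph $\Gamma_t$.

The edges that were not doubled form a spanning tree $T_t$. The distance in $T_t$ between the ends of a doubled edge is a sum of numbers of the form $tc_e+2$, and so is even. By Lemma \ref{lem:plane}(i), the word $w_t=w(\Gamma_t,T_t)$ is symmetric and bi-Catalan. It has $k=t\nu+2|S|+4g$ letters.

Apply \eqref{eq:plane}, fixing the variable of the outer face at zero. Each interior vertex of degree two on the path replacing $e$ contributes $W_2(0,y_e)$. There are $tc_e+1$ of these if $e\in S$, and $tc_e$ otherwise. For $e\notin S$, the variable of the new face occurs only at the two ends of the doubled edge. Integrating it out gives $\Psi(y_e)$. With $M(s)=W_2(0,s)/\mu_2$ we obtain
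\begin{equation}\label{eq:J}
J(t):=\Big(\frac t{\mu_2}\Big)^g\,\frac{p_\theta(w_t)}{C_t}
=\Big(\frac t{\mu_2}\Big)^g\int_{\T^g}\Xi(y)\prod_eM(y_e)^{tc_e}\,dy,
\end{equation}
where, with $v$ running over the vertices of $H$,
\begin{align*}
C_t&=\theta^{-k-1}\mu_2^{t\nu+|S|}\Psi(0)^g\prod_v\mu_{\deg v},\\
\Xi(y)&=\prod_{e\in S}M(y_e)\prod_{e\notin S}\frac{\Psi(y_e)}{\Psi(0)}\prod_v\frac{W_{\deg v}(y^v)}{\mu_{\deg v}} .
\end{align*}
Note that $0\le\Xi\le K^\nu$.

\medskip\noindent\textbf{Step II: truncation.}
Let $N\ge1$ and $R=\lceil3/\delta\rceil N$, so that $R\ge6$ and $e^{-\delta R}\le12^{-N}$. On $\T$ we have $\min(|s|,\delta)\ge2\delta|s|$. Hence Lemma \ref{lem:local}(i) gives
\[
\prod_eM(y_e)^{tc_e}\le\exp(-2\delta t\|y\|/\mu_2).
\]
In the coordinates $(y_e)_{e\notin S}$ one sees that
\[
\Big(\frac t{\mu_2}\Big)^g\int_{\T^g}\exp(-\delta t\|y\|/\mu_2)\,dy\le(2/\delta)^g .
\]
Therefore $J(t)\le K^\nu$, and the region $\|y\|>\mu_2R/t$ contributes at most $K^\nu12^{-N}$ to $J(t)$. In the same way, the region $\|z\|>R$ contributes at most $K^\nu12^{-N}$ to $\Lambda(H)$.

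Assume from now on that
\begin{equation}\label{eq:tlarge}
\mu_2R/t\le\min(\delta,s_0,1/5).
\end{equation}
If $y\in\T^g$ and $\|y\|\le\mu_2R/t$, then every $y_f$ has a representative in $[-1/5,1/5]$. Passing to these representatives does not change any $|y_e|$. So the substitution $y=\mu_2z/t$ identifies this region with $\{z\in\R^g:\|z\|\le R\}$. By Lemma \ref{lem:local}, its contribution to $J(t)$ is exactly $\Phi(1/t)$, where
\begin{align*}
\Phi(u)&=\int_{\|z\|\le R}\Xi_z(u)\exp\Big(\frac1u\sum_ec_e\log(1-u|z_e|)\Big)\,dz,\\
\Xi_z(u)&=\prod_{e\in S}(1-u|z_e|)\prod_{e\notin S}\psi(\mu_2u|z_e|)\prod_v\big(1-\mu_2u\,\lambda_{\deg v}(z^v)\big).
\end{align*}
The singularity at $u=0$ is removable, and $\Phi$ is analytic for complex $|u|<1/R$.

Let $|u|\le R^{-2}$. Each of the at most $2\nu+1$ factors of $\Xi_z(u)$ has modulus at most $K$. The exponent differs from $-\|z\|$ by at most $|u|\sum_ec_ez_e^2\le1$. Hence $|\Phi(u)|\le K^\nu$. Since $\Phi(0)=\int_{\|z\|\le R}e^{-\|z\|}dz$, we also have
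\begin{equation}\label{eq:close}
|J(t)-\Phi(1/t)|+|\Lambda(H)-\Phi(0)|\le K^\nu12^{-N}.
\end{equation}

\medskip\noindent\textbf{Step III: extrapolation.}
Choose an even integer $t_0\ge\max(3R^2,(4N)^{1/\varepsilon})$ that satisfies \eqref{eq:tlarge} and is bounded by a polynomial in $N$. Submit the words $w_t$, for $t=t_0,2t_0,\dots,Nt_0$, to the oracle. Their lengths are polynomial in $\nu$ and $N$. Since $k\ge t_0$, the answers have relative error at most $16^{-N}$.

By Lemma \ref{lem:local}(iii) and the formula for $\mu_r$, the number $(t/\mu_2)^g/C_t$ can be computed to the same relative error in polynomial time. So \eqref{eq:J} and \eqref{eq:close} give the values $\Phi(1/t)$ within $K^\nu12^{-N}$. Lemma \ref{lem:extra} with $\rho=R^{-2}$, followed by \eqref{eq:close}, gives $\Lambda(H)$ within $K^\nu2^{-N}$. By \eqref{eq:lower} it suffices to take $N=\ell+O(\nu\log(2\nu))$.
\end{proof}

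An orientation of a graph is \emph{Eulerian} if indegree equals outdegree at every vertex. A loop is regarded as having two orientations. Guo and Williams \cite[Theorem 3.7]{GW} proved that counting the Eulerian orientations of a planar $4$-regular graph is \#P-hard. The count is multiplicative over components, so the graph may be assumed connected, with at least two vertices.

\begin{prop}\label{prop:two}
It is \#P-hard to compute $\Lambda(H)$ with relative error $2^{-\ell}$, when $\ell$ and the weights of $H$ are given in unary.
\end{prop}
\begin{proof}
\textbf{Step I: Cauchy kernels.}
Let $H$ be a weighted graph with a spanning tree $S$. We consider real functions $h$ on the vertices that vanish at a fixed root, and write $\nabla_eh$ for the increment along $e$. The increments $\eta_e=\nabla_eh$, $e\in S$, are measure preserving coordinates for $h$. For $z\in\R^g$ the numbers $z_e$ form a flow, so $\sum_ez_e\nabla_eh=0$. For each $e\in S$ insert
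\[
e^{-c_e|z_e|}=\frac1{2\pi}\int_\R\frac{2c_e}{c_e^2+\eta_e^2}\,e^{\mathrm iz_e\eta_e}\,d\eta_e
\]
in the definition of $\Lambda(H)$. Replace $\sum_{e\in S}z_e\eta_e$ by $-\sum_{e\notin S}z_e\nabla_eh$, and integrate over $(z_e)_{e\notin S}$. All integrals converge absolutely, and we get
\begin{equation}\label{eq:cauchy}
\Lambda(H)=(2\pi)^{-|S|}\int\prod_e\frac{2c_e}{c_e^2+(\nabla_eh)^2}\,dh .
\end{equation}

\medskip\noindent\textbf{Step II: a quadratic form.}
Let $G$ be a connected plane $4$-regular graph with at least two vertices. Its dual $G^*$ is connected and bipartite. From now on $S$ is a spanning tree of $G^*$, with $b$ edges, and $g\ge1$ is the number of other edges of $G^*$. For $\eta\in\R^S$ let $h$ be the function with increments $\eta$ on $S$, and put
\[
Q(\eta)=\sum_{e\notin S}(\nabla_eh)^2,\qquad D=gb^2.
\]
Each $\nabla_eh$ is a signed sum of an odd number of distinct coordinates of $\eta$. So $Q$ has integer coefficients and $Q(\eta)\le D\max_e\eta_e^2$. Moreover, $\sigma\in\{\pm1\}^S$ satisfies $Q(\sigma)=g$ exactly when the corresponding $h$ has $|\nabla_eh|=1$ on every edge of $G^*$.

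Such functions $h$ are in bijection with the Eulerian orientations of $G$: direct each edge so that the face with the larger value lies on its left. Thus we must count the $\sigma$ with $Q(\sigma)=g$. Since $Q(\sigma)\in\{0,\dots,D\}$, a Vandermonde system gives this count from the power sums
\begin{equation}\label{eq:powers}
\sum_{\sigma\in\{\pm1\}^S}Q(\sigma)^j,\qquad 0\le j\le D.
\end{equation}
The sum for $j=0$ is $2^b$. Fix $1\le j\le D$.

\medskip\noindent\textbf{Step III: moments for large $r$.}
For a positive integer $r$, let $\E_r$ denote expectation when the $\eta_e$ are i.i.d.\ with density proportional to $(1+x^2)^{-r}$. Put
\[
Y(u)=\prod_{e\notin S}\big(1+u^2(\nabla_eh)^2\big)^{-1}.
\]
Form a weighted graph $H_{r,a,t}$ from $G^*$ as follows. Replace each edge of $S$ by $r$ parallel edges of weight $1$, and each other edge by $a\ge0$ parallel edges of weight $t$. By \eqref{eq:cauchy},
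\[
\E_r\big[Y(1/t)^a\big]=(t/2)^{ag}\,\Lambda(H_{r,a,t})/\Lambda(H_{r,0,t}).
\]
These numbers lie in $(0,1]$. So the oracle and the binomial theorem give
\[
f(t):=\E_r\Big[\big(t^2(1-Y(1/t))\big)^j\Big]
\]
within $2^{-\ell}$, in time polynomial in $D$, $r$, $t$ and $\ell$.

We extrapolate to $t=\infty$. Let $\Omega=\{\max_e|\eta_e|\le1\}$ and
\[
\Phi(u)=\E_r\Big[\Big(\frac{1-Y(u)}{u^2}\Big)^j\,\I_\Omega\Big].
\]
On $\Omega$ we have $Q\le D$. Hence $\Phi$ is analytic in a neighborhood of the disc $|u|\le\rho:=1/(2D)$, and $\Phi(0)=\E_r[Q^j\I_\Omega]$. For $u$ in this disc, on $\Omega$,
\[
|1-Y(u)|\le(1-|u|^2Q)^{-1}-1\le2D|u|^2 .
\]
So $|\Phi|\le B:=(2D)^j$ on the disc.

For real $u$ and all $\eta$ we have $0\le1-Y(u)\le u^2Q$. Thus both $|f(t)-\Phi(1/t)|$ and $|\E_rQ^j-\Phi(0)|$ are at most $\E_r[Q^j\I_{\Omega^c}]$. For $r\ge j+1$,
\[
\int_{|x|>1}\frac{x^{2j}\,dx}{(1+x^2)^r}\le\pi2^{j-r},\qquad
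\int_\R\frac{dx}{(1+x^2)^r}\ge\int_\R e^{-rx^2}dx=\sqrt{\pi/r}.
\]
Consequently, if $N\ge D$ and $r\ge8N$, then
\[
\E_r[Q^j\I_{\Omega^c}]\le Bb\sqrt{\pi r}\,2^{-r}\le BN\sqrt{8\pi N}\,256^{-N}\le\tfrac12B\,12^{-N}.
\]
Compute $f(t)$ within $\frac12 12^{-N}$ for $t=6D,12D,\dots,6ND$, and apply Lemma \ref{lem:extra}. This gives $\E_rQ^j$ within $3B2^{-N}$, in time polynomial in $D$, $N$ and $r$.

\medskip\noindent\textbf{Step IV: continuation to $r=1$.}
Let $r\ge j+1$. The odd moments of $\eta_e$ of order below $2j$ vanish, and the beta integral gives
\begin{equation}\label{eq:student}
\E_r\,\eta_e^{2l}=\prod_{i=1}^l\frac{2i-1}{2r-2i-1},\qquad 0\le l\le j.
\end{equation}
Put $\Delta(r)=\prod_{i=1}^j(2r-2i-1)^b$. Expanding $Q^j$ into monomials shows that
\[
\Delta(r)\,\E_rQ^j=P(r)
\]
for a polynomial $P$ with integer coefficients and degree at most $jb$.

Let $N$ be the least integer such that $N\ge D$ and
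\[
3B\,2^{-N}(16N+2jb)^{jb}<1/2 .
\]
Since $j,b\le D$, this $N$ is bounded by a polynomial in $D$. For $r=8N,\dots,8N+jb$, Step III gives the integer $P(r)$ with error less than $1/2$, and so gives it exactly. Interpolation determines $P$.

Now $\Delta(1)\ne0$, and at $r=1$ the rational function on the right of \eqref{eq:student} equals $(-1)^l$. Every monomial in $Q^j$ has degree $2j$. So it contributes to $P(1)/\Delta(1)$ its coefficient times $(-1)^j$ if all its exponents are even, and nothing otherwise. That is,
\[
\frac{P(1)}{\Delta(1)}=(-1)^j\,2^{-b}\sum_{\sigma\in\{\pm1\}^S}Q(\sigma)^j .
\]
This step only evaluates a rational function, and uses no expectation with $r=1$. We have computed all the sums \eqref{eq:powers}, and hence the number of Eulerian orientations of $G$, in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Proposition \ref{prop:one}, an oracle for the word limits answers in polynomial time every query made in the reduction of Proposition \ref{prop:two}.
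\end{proof}

We record two consequences.

\begin{cor}[Joint moments]\label{cor:joint}
Let $\theta$ be a non-integer, and let $A^\theta_{n,1},A^\theta_{n,2},\dots$ be independent copies of $A_n^\theta$. For each fixed $\varepsilon>0$ it is \#P-hard, given $i_1,\dots,i_{2k}\in\{1,\dots,k\}$ in which every index occurs twice, to compute
\[
\lim_{n\to\infty}\frac1n\E\tr\big(A^\theta_{n,i_1}\cdots A^\theta_{n,i_{2k}}\big)
\]
with relative error $2^{-k^\varepsilon}$.
\end{cor}
\begin{proof}
Expand the trace. The expectation of each term factors over the indices, and each factor is $1/n$ times the indicator of one congruence \eqref{eq:match}. So the normalized expected trace equals $n^{-k-1}\#\Pi^*_\theta(w)$ for $w=i_1\cdots i_{2k}$.
\end{proof}

\begin{cor}[Hankel and Toeplitz volumes]
Theorem \ref{thm:hard} holds for the word limits of the Hankel matrix and for those of the symmetric Toeplitz matrix.
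\end{cor}
\begin{proof}
The Hankel case is $\theta=1/2$. By \cite{BDJ}, the Toeplitz word limit is the volume, in $k+1$ free coordinates, of the set of $x\in[0,1]^{2k}$ with $x_i-x_{i-1}+x_j-x_{j-1}=0$ for all matched $i\ne j$. These are real flows on $G_w$. The substitution $\xi_i=(x_i-1/2)/2$ turns them into the real flows with $|\xi_i|\le1/4$. A flow modulo one with all values in $(-1/4,1/4)$ is a real flow. So for symmetric $w$, Lemma \ref{lem:flow} shows that the Toeplitz word limit equals $p_{1/2}(w)$.
\end{proof}

\begin{exm}
Let $T$ be a path with two edges, and obtain $\Gamma$ by joining its ends with two parallel edges. Then $w(\Gamma,T)=abcdbadc$, and \eqref{eq:plane} reads
\[
p_\theta(abcdbadc)=\theta^{-5}\int_\T W_2(0,s)\Psi(s)\,ds .
\]
In the Hankel case this equals
\[
2\int_0^1(1-s)\Big(s(1-s)^2+\tfrac23(1-s)^3\Big)ds=\frac{11}{30}.
\]
Of the $24$ symmetric words of length eight, two are rotations of this word and fourteen are Catalan. The other eight are obtained from $abcabc$ by inserting a double letter and rotating, and each has Hankel limit $1/2$. The total is $11/15+14+4=281/15$, which is the eighth moment of the Hankel LSD \cite{BDJ}.
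\end{exm}

\end{document}
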